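# Five Layers Are Necessary and Sufficient for Unrolled Douglas-Rachford Splitting on Dense Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled networks for convex quadratic programs (QPs) are usually justified by showing that each layer can imitate one solver iteration. The resulting depth bounds grow with the accuracy and the conditioning, whereas trained networks have only a few layers. We determine how many layers DR-GD Net, the unrolled Douglas-Rachford network of Xiong et al. (2025), needs when its embedding size is free. On randomly perturbed QPs with a dense constraint matrix, five layers make the supervised loss arbitrarily small, whatever the dimension or the conditioning. Under mild conditions, four layers cannot do so at any width. For sparse instances of diameter $D$, $4+\lceil D/2\rceil$ layers suffice, and this bound is attained for every $D\ge2$. When only the equality right-hand side varies, the exact depth is four, and polynomial width suffices for a fixed accuracy and Lipschitz constant.

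## 1 Introduction

Convex QPs in control, finance and energy systems are often solved many times with slightly different data. Solvers based on Douglas-Rachford (DR) splitting, such as SCS (O'Donoghue, 2021), suit this setting because they can start from a predicted solution.

Xiong et al. (2025) make such predictions with DR-GD Net. They replace the linear solve in DR splitting by one gradient step, unroll the resulting iteration, and expand each iterate into many channels. Their argument for its expressive power is that a sufficiently deep network can imitate the iteration. Their experiments suggest that something else is happening. Four layers come about as close to the solution as 5,000 iterations, and further layers add little. This leads to the following question:

<p align="center"><i>How many layers does DR-GD Net need to solve convex QPs to arbitrary accuracy?</i></p>

We answer it for the architecture as published. Our contributions are as follows:

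- **Constant Depth:** Five layers suffice for randomly perturbed dense instances, and $4+\lceil D/2\rceil$ layers suffice at diameter $D$ (Theorem 1).
- **Matching Lower Bounds:** Four layers fail on every nondegenerate distribution of dense instances. The general bound is also attained at every diameter $D\ge2$ (Theorem 2).
- **Right-Hand-Side Families:** When only the equality right-hand side varies, the exact depth is four, with an explicit bound on the width (Theorem 3).

These results concern representation rather than training, and Theorem 1 does not bound the width. None of them relies on convergence of the underlying iteration.

## 2 Related Works

**Algorithm Unrolling.** Li et al. (2024) and Yang et al. (2024) unroll primal-dual methods for linear and quadratic programs. They obtain networks of size $O(1/\varepsilon)$ and $O(\log(1/\varepsilon))$, with instance-dependent constants. Qian et al. (2024) imitate interior point steps with graph networks, and Tire et al. (2026) imitate first-order steps with transformers. In all these constructions, depth grows with accuracy. We know of no earlier determination of the exact depth of an unrolled QP solver.

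**Universal Approximation.** Chen et al. (2023; 2024) prove that graph networks can approximate solutions of linear and quadratic programs, without fixing the depth. Closest to Theorem 1 is Loukas (2020), who shows that depth equal to the diameter suffices given node identifiers and unrestricted message functions. Abboud et al. (2021) use random features as identifiers. We borrow the idea of labelling nodes and forwarding their data. DR-GD Net, however, receives no identifiers, aggregates only linearly, and applies no activation to a new message at a primal coordinate. The width estimate in Theorem 3 combines low-degree truncation, as in Hsu et al. (2021), with a construction of Mhaskar (1996).

**Lower Bounds.** Oracle bounds (Nemirovsky & Yudin, 1983; Dereziński et al., 2026) count matrix-vector products, so they constrain the product of depth and width. Width-independent bounds for graph networks usually exhibit indistinguishable inputs. That approach cannot prove Theorem 2, because four layers already distinguish the dense instances in question (Lemma 5). We instead hide a low-rank perturbation from the early layers, in the manner of a resisting oracle. A standard divisibility argument for polynomial flows (see Freudenburg, 2017) then shows that the solution responds to it. Theorem 3 also uses the differential test for ridge functions of Diaconis & Shahshahani (1984).

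## 3 Preliminaries

### 3.1 Quadratic Programs

We consider
$$
\min_{x\in\mathbb R^n}\ \tfrac12x^\top Px+c^\top x\quad\text{s.t.}\quad A_{\mathcal E}x=b_{\mathcal E},\quad A_{\mathcal I}x\le b_{\mathcal I},
$$
with $P\succeq0$, $m_1$ equalities and $m_2$ inequalities. Stack the constraints into $(A,b)$, let $y$ be their multiplier, and put
$$
u=\begin{bmatrix}x\\y\end{bmatrix},\qquad M=\begin{bmatrix}P&A^\top\\-A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\b\end{bmatrix}.
$$
The $N=n+m_1+m_2$ coordinates of $u$ are called *nodes*, and $\mathcal E,\mathcal I$ also denote the two sets of multiplier nodes. Equality multipliers are free, as in SCS. With $\mathcal C=\{u:u_{\mathcal I}\ge0\}$, the optimality conditions are
$$
0\in Mu+q+N_{\mathcal C}(u).\tag{1}
$$
We write $\Pi$ for the projection onto $\mathcal C$. Equalities are counted among the active constraints.

### 3.2 DR-GD Net

Define
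$$
B=I+M,\qquad H=B^\top B=\begin{bmatrix}(I+P)^2+A^\top A&PA^\top\\AP&I+AA^\top\end{bmatrix},\qquad g=B^\top q.
$$
The matrix $B$ is invertible because $M+M^\top\succeq0$. Let $w_0=q+\Pi(-q)$, which equals $\max(b_{\mathcal I},0)$ on $\mathcal I$ and vanishes elsewhere.

The state of a DR-GD Net of width $d$ consists of $N\times d$ matrices, whose columns are called *channels*. Starting from $\tilde{\mathbf u}^0=0$ and $\mathbf w^0=w_0\mathbf 1^\top$, each layer computes
$$
\begin{aligned}
\tilde{\mathbf u}^{\ell+1}&=\tilde{\mathbf u}^\ell\Theta_1-\eta^\ell\,\sigma(\mathbf w^\ell\Theta_2+\mathbf 1\omega^\top)\odot\big(H\tilde{\mathbf u}^\ell\Theta_1-B^\top\mathbf w^\ell\Theta_3+g\mathbf 1^\top\big),\\
\mathbf u^{\ell+1}&=\Pi\big(2\tilde{\mathbf u}^{\ell+1}\Theta_4-\mathbf w^\ell\Theta_5\big),\\
\mathbf w^{\ell+1}&=\mathbf w^\ell\Theta_6+\mathbf u^{\ell+1}\Theta_7-\tilde{\mathbf u}^{\ell+1}\Theta_8.
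\end{aligned}\tag{2}
$$
Every layer has its own weights $\Theta_j\in\mathbb R^{d\times d}$ and bias $\omega\in\mathbb R^d$. The numbers $\eta^\ell>0$ are fixed. We call the logistic sigmoid factor $\sigma(\cdot)$ the *gate*. The output $\hat u$ of an $L$-layer network is a learned linear combination of the channels of $\mathbf u^L$. This is Algorithm 3 of Xiong et al. (2025) with the weights renamed.

### 3.3 Data Distributions

For every distribution $\mu$ of instances, we assume that (1) almost surely has a unique solution $u^*$ and that $\mathbb E(\|u^*\|^2+\|g\|^2)<\infty$. The *minimal depth* is
$$
L^*(\mu)=\min\Big\{L:\ \inf\mathbb E\|\hat u-u^*\|^2=0\Big\},
$$
where the infimum runs over all $L$-layer networks of all widths. The infimum is nonincreasing in $L$, since one more layer can output $\Pi(\hat u)$.

A *pattern* prescribes which entries of $P$ and $A$ are zero. The other entries, subject to $P=P^\top$, and all entries of $q$ are *free*. A pattern is *dense* if there is at least one constraint and all entries of $A$ and of the diagonal of $P$ are free. Thus $P$ may be diagonal in a dense pattern.

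Values of the free entries are *generic* if they are algebraically independent over $\mathbb Q$. Almost all values are generic. A rational function over $\mathbb Q$ that vanishes at a generic point vanishes identically.

## 4 The Minimal Depth of DR-GD Net

### 4.1 Sufficient Depth

The graph of an instance joins distinct nodes $i,j$ when $M_{ij}\ne0$. An instance is *regular* if

- the entries of $g$ are nonzero and pairwise distinct, and
- $H_{ij}\neq0$ whenever $i$ and $j$ are at distance two.

If the free entries of a pattern have a joint density, the instance is almost surely regular. Indeed, $g$ is an invertible linear image of $q$, and at distance two $H_{ij}=\sum_kM_{ki}M_{kj}$ is a nonzero polynomial.

**Theorem 1.** *Suppose that $\mu$-almost every instance is regular and has a graph of diameter at most $D$. Then*
$$
L^*(\mu)\le4+\lceil D/2\rceil .
$$
*In particular, $L^*(\mu)\le5$ whenever $\mu$ has a density on a dense pattern.*

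The proof is in Appendix A. The instances may differ in size, pattern and conditioning, and they may be linear programs.

In the dense case, the first layer computes $g$, whose entries serve as labels. The second turns labels into indicator vectors. The third multiplies these by $B^\top$ and so reads the entries of the matrix. The fourth sends those entries to every node, and the gate of the fifth evaluates the solution map. Two examples show that regularity and the gate are both needed.

**Without regularity, the depth can be linear in $n$.** Let $P$ be $3I$ minus the adjacency matrix of an $n$-cycle, let $c=-e_1$, and impose $\mathbf 1^\top x=0$. The graph has diameter at most two. By induction on (2), after $L$ layers all variables at cycle distance at least $2L$ from node 1 have the same state. But $x^*=P^{-1}e_1-\mathbf 1/n$ is strictly decreasing in that distance. Hence this single instance requires $2L\ge\lfloor n/2\rfloor$.

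**Without the gate, no finite depth need suffice.** If $\Theta_2=0$ in every layer and $m_2=0$, the output is a polynomial of degree at most $2L$ in the data. Such polynomials cannot converge to $-M^{-1}q$ on an open set.

### 4.2 Necessary Depth

To treat all diameters together, start from a dense pattern with $n_0$ variables, called the *core*. Append a *tail* of $h\ge0$ variables that appear in no constraint. They have free diagonal entries in $P$, and free off-diagonal entries join them into a path attached to one core variable $o$. The case $h=0$ is the dense pattern itself.

**Theorem 2.** *Consider such a pattern with $m_2\le n_0-11$. Assume that $m_1\ge11$, or that all core entries of $P$ are free. Let $\mu$ have a density that is positive on a nonempty open set $\Omega$. Suppose that the instances in $\Omega$ are feasible, have $P\succ0$, and have between $1$ and $n_0-11$ active constraints at the solution. Then*
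$$
L^*(\mu)\ge4+\lceil (h+1)/2\rceil .
$$
*In particular, $L^*(\mu)=5$ when $h=0$.*

If $h\ge1$ and all core entries of $P$ are free, the diameter is $h+1$. Theorem 1 is therefore sharp for every $D\ge2$. We have not optimized the constant 11.

The proof, in Appendix B, constructs lines in the space of instances along which the first two layers do not change. One output coordinate of any network that is too shallow is quadratic along these lines. The same coordinate of the solution is a nonconstant rational function that is bounded at infinity.

### 4.3 Right-Hand-Side Families

If $M$ is fixed, the weights can store it, and one layer is saved.

**Theorem 3.** *Fix a generic $M$ with a dense pattern, $P\succ0$, $m_1\ge11$ and $m_2\le n-11$. Fix $c$ and $b_{\mathcal I}$ so that $A_{\mathcal I}^\top\max(b_{\mathcal I},0)$ has distinct nonzero entries. Let $b_{\mathcal E}$ be uniform on $[-1,1]^{m_1}$. Suppose that all these instances are feasible and have at most $n-11$ active constraints at the solution.*

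1. *For every sigmoid network $F:\mathbb R^{m_1}\to\mathbb R^N$ with one hidden layer of $k$ units, some four-layer DR-GD Net of width $O(N^2+k)$ outputs exactly $\Pi(F(b_{\mathcal E}))$.*
2. *Let $\Lambda$ be the Lipschitz constant of $b_{\mathcal E}\mapsto u^*$. For every $\varepsilon>0$, four layers of width $O(N^2+N^{\lceil\Lambda^2/\varepsilon\rceil})$ achieve $\mathbb E\|\hat u-u^*\|^2\le\varepsilon N$.*
3. *If $u^*$ is an affine function of $b_{\mathcal E}$, then $L^*(\mu)\le3$. Otherwise $L^*(\mu)=4$.*

The implied constants are absolute. The proof is in Appendix C.

## 5 Comparison with Reported Experiments

We ran no new experiments. The synthetic datasets of Xiong et al. (2025) have $m_1=m_2=n/2\ge100$, which meets our dimension conditions. Their QP (RHS) dataset, taken from Donti et al. (2021), has the form treated in Theorem 3. Their QP dataset perturbs all parameters, as in Theorems 1 and 2. We have not checked the remaining hypotheses on their data.

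Their depth ablation uses QP (RHS) and levels off at four layers, the value in Theorem 3. With four layers, they report iteration savings of 43–54% on QP (RHS) and 14–31% on QP, where our threshold is five. Their width is fixed at 128, so our theorems do not establish the cause of these observations. They do suggest repeating the ablation on the QP dataset with wider networks.

## 6 Conclusions

Channel expansion and the learned gate allow DR-GD Net to reach any accuracy at a depth bounded in terms of the diameter alone. Under the stated nondegeneracy conditions, the exact depth is five for dense perturbed QPs and four for right-hand-side families. It remains open how wide a five-layer network must be when the matrix varies, and whether training finds weights like those constructed here.

## References

- R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
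- Z. Chen, J. Liu, X. Wang, J. Lu, W. Yin. On representing linear programs by graph neural networks. *ICLR*, 2023.
- Z. Chen, X. Chen, J. Liu, X. Wang, W. Yin. Expressive power of graph neural networks for (mixed-integer) quadratic programs. arXiv:2406.05938, 2024.
- M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- P. Diaconis, M. Shahshahani. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.* 5, 1984.
- P. L. Donti, D. Rolnick, J. Z. Kolter. DC3: A learning method for optimization with hard constraints. *ICLR*, 2021.
- G. Freudenburg. *Algebraic Theory of Locally Nilpotent Derivations*, 2nd ed. Springer, 2017.
- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.
- D. Hsu, C. Sanford, R. Servedio, E. V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. *COLT*, 2021.
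- B. Li et al. PDHG-unrolled learning-to-optimize method for large-scale linear programming. *ICML*, 2024.
- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation* 8, 1996.
- A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- B. O'Donoghue. Operator splitting for a homogeneous embedding of the linear complementarity problem. *SIAM J. Optim.* 31, 2021.
- C. Qian, D. Chételat, C. Morris. Exploring the power of graph neural networks in solving linear optimization problems. *AISTATS*, 2024.
- K. Tire, Y. Zhang, E. O. Taga, S. Oymak. Covariance-aware transformers for quadratic programming and decision making. arXiv:2602.14506, 2026.
- J. Xiong, X. Gao, L. Yang, J. Xue, X. Luo, A. Wang. Solving quadratic programs via deep unrolled Douglas-Rachford splitting. *TMLR*, 2025. arXiv:2508.11869.
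- L. Yang et al. An efficient unsupervised framework for convex quadratic programs via deep unrolling. arXiv:2412.01051, 2024.

## A Proof of Theorem 1

The proof has two parts:

- First, we show that $3+\lceil D/2\rceil$ layers reveal the instance to every node.
- Second, we show that one more layer approximates the solution.

Regard channels as functions of the instance. Let $\mathcal U_\ell$ and $\mathcal W_\ell$ be the spans of the channels of $\tilde{\mathbf u}^\ell$ and $\mathbf w^\ell$, taken over all widths and weights. Block-diagonal weights run networks side by side, so any finitely many elements of these spaces are available in one network. Put
$$
\mathcal G_\ell=\mathbb Rg+H\mathcal U_\ell+B^\top\mathcal W_\ell .
$$
We write $z^\dagger$ for the entrywise reciprocal of $z$, with $0^\dagger=0$.

**Lemma 4.** *The following hold.*

*(a) $\mathcal U_\ell\subseteq\mathcal U_{\ell+1}$ and $\mathcal U_\ell\subseteq\mathcal W_\ell\subseteq\mathcal W_{\ell+1}$. If $\ell\ge1$ and $z\in\mathcal U_\ell$, then $\Pi(z)$ lies in $\mathcal W_\ell$ and is the output of an $\ell$-layer network.*

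*(b) If $\zeta\in\mathcal W_\ell$, $z\in\mathcal G_\ell$ and $t\in\mathbb R$, then $\sigma(\zeta+t\mathbf 1)\odot z\in\mathcal U_{\ell+1}$. It uses at most four channels.*

*(c) Suppose the entries of $\zeta\in\mathcal W_\ell$ take only $k$ values on some set of instances. For any $f:\mathbb R\to\mathbb R$ and $z\in\mathcal G_\ell$, the vector $f(\zeta)\odot z$ agrees on that set with an element of $\mathcal U_{\ell+1}$. It uses at most $4k$ channels.*

*Proof.* A channel of $\tilde{\mathbf u}^{\ell+1}$ has the form
$$
v-\eta^\ell\gamma\odot(Hv-B^\top w+g),
$$
where $v\in\mathcal U_\ell$, $w\in\mathcal W_\ell$ and the gate $\gamma=\sigma(\zeta+t\mathbf 1)$ can be chosen freely. Two channels with the same $v,w$ and different constant gates span $v$. The choice $v=w=0$ gives $\gamma\odot g$. These three channels and the general one give (b), and also $\mathcal U_\ell\subseteq\mathcal U_{\ell+1}$. The rest of (a) follows from the last two lines of (2).

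For (c), place a steep sigmoid just below each of the $k$ values. The interpolation matrix is close to a unit triangular matrix, so it is invertible. Now apply (b). ∎

**Lemma 5.** *Let $i,i'$ be nodes of two regular instances of diameter at most $D$. Suppose every element of $\mathcal W_{3+\lceil D/2\rceil}$ has the same value at $i$ and $i'$. Then a bijection of nodes taking $i$ to $i'$ preserves $M$, $q$ and $\mathcal I$.*

*Proof.* Restrict all spaces to the two instances. There are finitely many nodes, so any nodewise function of finitely many elements of $\mathcal W_\ell$ is a function of one suitable linear combination of them. By Lemma 4(c), it can serve as a gate.

Call $g_j$ the *label* of node $j$. Let $\chi_\lambda$ be the indicator of the nodes with label $\lambda$, of which each instance has at most one. We have
$$
g\in\mathcal U_1,\qquad \Pi(g)+\Pi(-g)=|g|\odot\mathbf 1_{\mathcal I}\in\mathcal W_1 .
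$$
In particular, $i$ and $i'$ have the same label. Since labels are nonzero, gating $g$ and then $B^\top\chi_{\lambda'}$ gives
$$
\chi_\lambda\in\mathcal U_2,\qquad\chi_\lambda\odot\mathbf 1_{\mathcal I}\in\mathcal U_2,\qquad\chi_\lambda\odot B^\top\chi_{\lambda'}\in\mathcal U_3.\tag{3}
$$

For $T\in\{B^\top,H\}$ we have $T\chi_\lambda\in\mathcal W_3$. Hence, for $\ell\ge3$, the linear map
$$
z\mapsto\chi_{\lambda'}\odot(T\chi_\lambda)^\dagger\odot Tz\tag{4}
$$
sends $\mathcal U_\ell$ into $\mathcal U_{\ell+1}$. Consider its action, in either instance, on vectors supported on label $\lambda$. If both labels occur and the corresponding entry of $T$ is nonzero, it moves the value at label $\lambda$ to label $\lambda'$. Otherwise it returns zero.

Let $j$ be a node of the first instance, with label $\lambda$. Join $j$ to $i$ by at most $\lceil D/2\rceil$ steps, each between nodes at distance one or two. Use $T=B^\top$ at distance one and $T=H$ at distance two, and let $\tau$ be the composition of the maps (4). By regularity, $(\tau z)_i=z_j$ for every $z\in\mathcal U_3$ supported on label $\lambda$. By hypothesis, $(\tau z)_{i'}=(\tau z)_i$.

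Taking $z=\chi_\lambda$ shows that no step returns zero in the second instance. That instance therefore has a node $j'$ with label $\lambda$, and $z_{j'}=z_j$ for all such $z$.

By symmetry, the two instances have the same labels. Applying $z_{j'}=z_j$ to the vectors in (3) shows that matching labels preserves $\mathcal I$ and $B$. It preserves $g$ by definition, and hence also $q=B^{-\top}g$. ∎

*Proof of Theorem 1.* Let $\ell=3+\lceil D/2\rceil$. On pairs (instance, node), define a finite measure $\rho$ by
$$
\int f\,d\rho=\mathbb E\sum_ig_i^2f(\cdot,i).
$$
The function $F=u_i^*/g_i$ lies in $L^2(\rho)$.

Enumerate the channels of $\mathbf w^\ell$ in all networks with rational weights as $\Psi=(\psi_1,\psi_2,\dots)$. Channels are continuous in the weights and in the data. By Lemma 5 and uniqueness of the solution, $F$ is therefore constant on the fibres of $\Psi$ outside a null set.

By Lusin's theorem, there are increasing compact sets $K_t$ that avoid this null set, exhaust $\rho$, and on which $F$ is continuous. On their union $F=f\circ\Psi$, where $f$ is continuous on each compact set $\Psi(K_t)$ and hence Borel. Martingale convergence shows that $F$ is an $L^2(\rho)$-limit of functions of finitely many $\psi_j$.

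Hornik (1991, Theorem 1) proves that, for any finite measure on $\mathbb R^k$, linear combinations of sigmoids of affine functions are dense in $L^2$. So for every $\varepsilon>0$ there is a finite sum $\hat F=\sum_ja_j\sigma(\zeta_j+t_j\mathbf 1)$ with $\zeta_j\in\mathcal W_\ell$ and $\|\hat F-F\|_{L^2(\rho)}^2<\varepsilon$.

By Lemma 4, $\hat u=\Pi(\hat F\odot g)$ is the output of a network with $\ell+1$ layers. Since $\Pi$ is nonexpansive and fixes $u^*$, we obtain $\mathbb E\|\hat u-u^*\|^2<\varepsilon$. A dense pattern has diameter at most two, which gives the last assertion. ∎

## B Proof of Theorem 2

Assume the conditions on the pattern in Theorem 2, and let $\theta$ be the vector of free entries. Fix a set $\mathcal A\supseteq\mathcal E$ of $m'$ constraints, where $1\le m'\le n_0-11$. Let $S$ consist of all variable nodes together with $\mathcal A$. Put $\delta=\det M_{SS}$, and let $R$ be $M_{SS}^{-1}$ padded with zeros to size $N\times N$.

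For generic $M$, any $n_0$ or fewer rows of $A$ are independent. If moreover $P\succ0$, an instance with active set $\mathcal A$ has the unique solution
$$
u^*=-Rq.\tag{5}
$$

**Lemma 6.** *The polynomial $\delta$ is irreducible over $\mathbb R$.*

*Proof.* First let $h=0$ and let $P$ be diagonal. By the Schur complement and Cauchy-Binet formulas,
$$
\delta=\sum_{|J|=m'}\det(A_{\mathcal A,J})^2\prod_{k\notin J}P_{kk}.
$$
Suppose $\delta=F_1F_2$. Each $P_{kk}$ occurs in exactly one factor, and both factors are homogeneous in these variables. Every subset of $n_0-m'$ of them appears in the sum. So all such subsets contain the same number of variables from $F_1$. As $0<n_0-m'<n_0$, one factor contains no $P_{kk}$. That factor divides every $\det(A_{\mathcal A,J})^2$. No variable occurs in all these minors, so the factor is constant.

If $P$ has free off-diagonal entries, $\delta$ and its factors are still homogeneous. Setting those entries to zero leaves $\delta$ nonzero and so preserves the degrees of the factors. Hence $\delta$ is again irreducible.

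Finally, append the tail one node at a time. The determinants satisfy
$$
\delta_t=p_t\delta_{t-1}-r_t^2\delta_{t-2},
$$
where $p_t,r_t$ are new free entries, $\delta_0$ is the determinant without the tail, and $\delta_{-1}\ne0$ is its principal minor without $o$. By induction $\delta_{t-1}$ is irreducible. It does not involve $r_t$ and has larger degree than $\delta_{t-2}$. Thus $\delta_t$ is linear in $p_t$ with coprime coefficients, and is irreducible. ∎

A *probe list* consists of the vectors $e_k,Be_k$ for $k\in\mathcal I$, followed by at most ten further vectors. Each further vector either has entries in $\mathbb Q[q]$, or equals $B$ or $B^\top$ times an earlier member.

We perturb $M$ using a vector $\beta$ supported on the core variables and a vector $\alpha$ supported on $\mathcal E$:
$$
\begin{aligned}
U&=[\beta,\alpha],&\Delta&=\beta\alpha^\top-\alpha\beta^\top&&\text{if }m_1\ge11,\\
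U&=[\beta],&\Delta&=\beta\beta^\top&&\text{otherwise}.
\end{aligned}
$$
In both cases $M+s\Delta$ has the given pattern, and $\Delta=UCU^\top$ for an invertible matrix $C$.

**Lemma 7.** *Fix a probe list and a generic $\theta_0$ with $P\succ0$. One can choose $U$ with entries in $\mathbb Q[\theta]$ so that the maps $\phi_s:(M,q)\mapsto(M+s\Delta(\theta),q)$ satisfy the following.*

*(a) $U^\top z=0$ for every probe $z$. The probes and $U$ are invariant under $\phi_s$, and $\phi_s\circ\phi_t=\phi_{s+t}$.*

*(b) At $\theta_0$, the symmetric part of $U^\top RU$ is positive definite, and $R(\phi_s\theta_0)$ is bounded as $s\to\infty$.*

*(c) If $\nu\in\mathbb Q[\theta]$ is not divisible by $\delta$, then $s\mapsto(\nu/\delta)(\phi_s\theta_0)$ has nonzero derivative at $0$.*

*Proof.* Restrict the probes to the core variables. Let the columns of $Z$ be a subfamily that is a basis of their span at $\theta_0$, and put
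$$
Q=\det(Z^\top Z)I-Z\operatorname{adj}(Z^\top Z)Z^\top .
$$
At $\theta_0$, this is a positive multiple of the projector onto the orthogonal complement of that span. By genericity, $Q$ annihilates every restricted probe for all $\theta$.

At $\theta_0$, the range of $Q$ lies in $\ker A_{\mathcal I}$ and has dimension at least $n_0-m_2-10$. The generic rank of $A_{\mathcal I}A_{\mathcal A}^\top$ is $\min(m',m_2)$, as one sees by taking coordinate vectors for the rows of $A$. Therefore
$$
\dim\big(\ker A_{\mathcal I}\cap\operatorname{range}A_{\mathcal A}^\top\big)=\max(m'-m_2,0)<n_0-m_2-10 .
$$
So some column of $Q$ lies outside $\operatorname{range}A_{\mathcal A}^\top$ at $\theta_0$. Take it as $\beta$.

If $m_1\ge11$, repeat the construction with the probes restricted to $\mathcal E$. These span at most ten dimensions, so the resulting matrix has a column that is nonzero at $\theta_0$. Take it as $\alpha$.

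(a) By construction $\Delta z=\Delta^\top z=0$ for every probe. Induction along the list shows that the probes are invariant. So is $U$, which is a polynomial in them. The group law follows.

(b) Let $z=U\xi$, and write $Rz=(x,y)$. Then $z^\top Rz=x^\top Px$. This vanishes only if $x=0$, in which case $z=(A_{\mathcal A}^\top y_{\mathcal A},0)$. The choice of $\alpha$ and $\beta$ then forces $\xi=0$. In particular, $U^\top RU$ is invertible. Boundedness follows from the Woodbury formula
$$
R(\phi_s\theta_0)=R-RU\big(s^{-1}C^{-1}+U^\top RU\big)^{-1}U^\top R .
$$

(c) Suppose the derivative vanishes at $\theta_0$. By genericity it vanishes identically in $\theta$, so $\nu/\delta$ is invariant:
$$
(\nu\circ\phi_s)\,\delta=\nu\,(\delta\circ\phi_s).
$$
By Lemma 6, $\delta\circ\phi_s=\kappa_s\delta$ for some polynomial $\kappa_s$ in $\theta$. Composing with $\phi_{-s}$ gives $(\kappa_s\circ\phi_{-s})\kappa_{-s}=1$. Hence every $\kappa_s$ is a constant, and $\kappa_s\kappa_{-s}=1$. Evaluating at $\theta_0$ gives
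$$
\kappa_s=\det(I+sCU^\top RU).
$$
By (b), this is a nonconstant polynomial in $s$, which contradicts $\kappa_s\kappa_{-s}=1$. ∎

*Proof of Theorem 2.* Choose a generic $\theta_0\in\Omega$ and let $\mathcal A$ be its active set. By genericity, the entries of (5) in $S$ are nonzero. Strict complementarity therefore holds, and (5) is the solution near $\theta_0$.

Near $\theta_0$, the signs of $b_{\mathcal I}$ are also fixed, so $w_0$ is given by a linear formula in $q$. Using that formula, put $g'=B^\top w_0$. Apply Lemma 7 with the eight further probes
$$
q,\quad g,\quad Bg,\quad w_0,\quad g',\quad Bg',\quad e_o,\quad Be_o .
$$
Fix any network and any $\theta$ near $\theta_0$, and run the network on $\phi_s\theta$. Write $B_s,H_s$ for the matrices of that instance. If $U^\top z=U^\top Bz=0$, then
$$
B_sz=Bz,\qquad B_s^\top z=B^\top z,\qquad H_sz=Hz.\tag{6}
$$
We call a quantity *constant* if it does not depend on $s$, and *quadratic* if it is a polynomial in $s$ of degree at most two.

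*Layers 1 and 2.* The first gate is the same at all nodes outside $\mathcal I$, and $\Pi$ changes only entries in $\mathcal I$. So every channel after layer 1 is constant and lies in
$$
\operatorname{span}\big(\{g,g'\}\cup\{e_k:k\in\mathcal I\}\big).
$$
By (6), the whole state after layer 2 is constant as well.

*Later layers.* Give $o$ level 1, the successive tail nodes levels $2,\dots,h+1$, and all other nodes level 0. Adjacent nodes differ in level by at most one. Equation (6) applies to $z=e_j$ when $j\in\mathcal I$ or $j=o$. It also applies to tail nodes, because $U$ vanishes on the tail and at $o$. Hence row $j$ of $H_s$ and of $B_s^\top$ is constant whenever $j\in\mathcal I$ or $j$ has positive level.

We claim that after layer $\ell\ge3$:

- rows of the state with level greater than $2(\ell-3)$ are constant;
- rows of the state with level greater than $2(\ell-4)$ are quadratic.

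In layer 3 the gates and incoming channels are constant. So all rows of $\tilde{\mathbf u}^3$ are quadratic, and those in $\mathcal I$ or of positive level are constant. The projection acts nonlinearly only on rows in $\mathcal I$. This proves the claim for $\ell=3$.

For the inductive step, take a node of level greater than $2(\ell-3)$. Its gate in layer $\ell+1$ is constant. It receives constant multiples of rows with level greater than $2(\ell-4)$, which are quadratic. It is a variable node, so $\Pi$ does not change it, and its new row is quadratic. If its level exceeds $2(\ell-2)$, it receives only constant rows and stays constant. This proves the claim.

*Passing to the limit.* Let $L=3+\lceil(h+1)/2\rceil$, and let $i$ be the node of level $h+1$. Since $h+1>2(L-4)$, every $L$-layer network satisfies
$$
\sum_{r=0}^3(-1)^r\binom3r\hat u_i(\phi_{s+rt}\theta)=0.\tag{7}
$$
Suppose the infimum of the loss at depth $L$ is zero. Then a sequence of outputs converges to $u^*$ Lebesgue-almost everywhere on $\Omega$. The maps $\phi_s$ are diffeomorphisms and preserve null sets. So for fixed small $s,t$, equation (7) holds for $u_i^*$ at almost every $\theta$ near $\theta_0$. By continuity it holds at $\theta_0$.

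It follows that the rational function $f(s)=-e_i^\top R(\phi_s\theta_0)q$ has vanishing third derivative. By Lemma 7(b), it is constant.

However, $-e_i^\top Rq=\nu/\delta$, where $\nu$ is nonzero and has smaller degree in $M$ than $\delta$. Lemma 7(c) gives $f'(0)\ne0$, a contradiction. Thus $L^*(\mu)>L$. For $h=0$, Theorem 1 supplies the matching upper bound. ∎

## C Proof of Theorem 3

Each instance has a unique solution of the form (5). For a fixed $\mathcal A$, that formula satisfies (1) on a closed polyhedral set of right-hand sides. Hence $u^*$ is continuous and piecewise affine on the cube, and $\Lambda<\infty$.

**Part 1.** We apply Lemma 4(c) with gate inputs that do not depend on $b_{\mathcal E}$. Let $J\ne\emptyset$ be the support of $w_0$, and put $g'=B^\top w_0$.

*Layer 1* produces $\mathbf 1_J=w_0^\dagger\odot g'$ and $\zeta=g'-w_0$. The vector $\zeta$ vanishes on the multiplier nodes. On the variable nodes it equals $-A_{\mathcal I}^\top\max(b_{\mathcal I},0)$, whose entries are distinct and nonzero.

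*Layer 2* gates $g'$ and $g$ by functions of $\zeta$. This produces $e_i$ and $g_ie_i$ for every variable node $i$. The layer also produces $\zeta'=H\mathbf 1_J$. The entries of $\zeta'$ are pairwise different polynomials in $M$, so they are distinct by genericity.

*Layer 3* can therefore use any fixed vector as a gate. For a variable node $i$, the vector $He_i$ has no zero entry, again by genericity. Thus for every fixed $v\in\mathbb R^N$,
$$
v=v\odot(He_i)^\dagger\odot He_i\in\mathcal U_3,\qquad g_iv=v\odot(He_i)^\dagger\odot H(g_ie_i)\in\mathcal U_3.\tag{8}
$$
We produce all coordinate vectors, and $g_i\mathbf 1$ for every variable node $i$.

The variable part of $g$ is $(I+P)c-A^\top b$, and $A_{\mathcal E}$ has full row rank. So every affine function of $b_{\mathcal E}$ is an affine function of these $g_i$.

*Layer 4* can now use the gate $\sigma(a^\top b_{\mathcal E}+t)\mathbf 1$ for any $a,t$. It can apply this gate to any fixed vector $v=B^\top(B^{-\top}v)\in\mathcal G_3$. Sums of such terms give $F(b_{\mathcal E})$, and the network outputs its projection.

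The first three layers each build or carry $O(N)$ vectors, at $O(N)$ channels per vector. The last uses $O(k+1)$ channels.

**Part 2.** Write $\xi=b_{\mathcal E}$. Expand $u^*$ in orthonormal product Legendre polynomials, with vector coefficients $c_\kappa$ indexed by $\kappa\in\mathbb N^{m_1}$. Integration by parts and Bessel's inequality give
$$
\sum_\kappa\sum_j\kappa_j(\kappa_j+1)\|c_\kappa\|^2\le\mathbb E\sum_j(1-\xi_j^2)\|\partial_ju^*\|^2\le\Lambda^2m_1 .
$$
Truncating at total degree $r=\lceil\Lambda^2/\varepsilon\rceil$ therefore leaves mean squared error at most
$$
\frac{\Lambda^2m_1}{2(r+1)}<\frac{\varepsilon N}{2}.
$$

Choose $t$ at which no derivative of $\sigma$ vanishes. Consider the units $\sigma(\tau\kappa^\top\xi+t)$ with $|\kappa|\le r$. Their mixed forward difference of order $\kappa$ at the zero index, divided by $\tau^{|\kappa|}$, converges uniformly to $\sigma^{(|\kappa|)}(t)\,\xi^\kappa$ as $\tau\to0$. These $\binom{m_1+r}{r}\le N^r$ units thus approximate the truncation arbitrarily well. Part 1 and nonexpansiveness of $\Pi$ finish the proof.

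**Part 3.** If $u^*$ is affine, then $u^*\in\mathcal U_3$ by (8), so three layers suffice. Suppose it is not affine. By Part 2, it remains to rule out three layers.

*A kink of the solution.* There is an open ball $\Omega'$ in the cube on which
$$
u^*=\text{an affine function}+v\max(\pi,0).
$$
Here $v\ne0$, and $\pi$ is a nonconstant affine function of $b_{\mathcal E}$ whose zero set meets $\Omega'$.

At every point of $\{\pi=0\}\cap\Omega'$, some active inequality has a zero multiplier. Otherwise (5) would hold in a neighbourhood of that point. There are finitely many choices of an active set $\mathcal A$ and such an inequality $k$, so one choice occurs on a subset of the hyperplane with positive relative measure. For this choice, the affine function $e_k^\top Rq$ vanishes on the whole hyperplane. It is therefore a multiple of $\pi$.

Near a point with active set $\mathcal A$, all other multipliers vanish. So $v=(v_x,v_y)$ has $v_y$ supported on $\mathcal A$. Stationarity gives $Pv_x+A^\top v_y=0$, and the active rows are independent. Hence $v_i\ne0$ for some variable node $i$, which we fix.

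*The form of a three-layer output.* The entries of $g$ in $\mathcal I$ do not depend on $b_{\mathcal E}$. So each channel after layer 1 is a fixed multiple of $g$ plus a fixed vector. After layer 2, row $j$ of the state depends on $b_{\mathcal E}$ only through
$$
\Phi_j=\big(g_j,\,(B^\top g)_j,\,(Hg)_j\big)=\big(q^\top Be_j,\ q^\top B^2e_j,\ q^\top BHe_j\big).
$$
Since $\Pi$ does not change row $i$, every three-layer output has the form
$$
\hat u_i=\sum_{j=1}^NF_j(\Phi_i,\Phi_j)\tag{9}
$$
with continuous functions $F_j$.

*Directions that cross the kink.* For each $j$, apply Lemma 7 with the ten further probes
$$
e,\quad Be,\quad B^2e,\quad He,\quad BHe\qquad(e=e_i,\,e_j).
$$
These do not involve $q$, so only genericity of $M$ is needed. Let $\alpha,\beta$ be the resulting vectors. Moving $b_{\mathcal E}$ in the direction $\alpha$ leaves $\Phi_i$ and $\Phi_j$ unchanged.

We claim that $e_k^\top R\alpha\ne0$. Otherwise it vanishes identically in $M$. Differentiating along $\phi_s$, under which $\alpha$ is invariant, gives
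$$
0=e_k^\top R\Delta R\alpha=(e_k^\top R\beta)(\alpha^\top R\alpha).
$$
By Lemma 7(b), $e_k^\top R\beta=0$. Hence $e_k^\top R\Delta=0$, and every entry in row $k$ of $R$ has zero derivative along $\phi_s$. A nonzero entry of that row equals $\nu/\delta$ with $\deg\nu<\deg\delta$, which contradicts Lemma 7(c).

Write $\alpha_j$ for this direction. Since $e_k^\top Rq$ is a multiple of $\pi$, the claim gives $\partial_{\alpha_j}\pi\ne0$.

*Conclusion.* The operator $\mathcal D=\prod_{j=1}^N\partial_{\alpha_j}$ does not depend on the network. It annihilates every function (9) in the sense of distributions, and therefore every $L^2(\Omega')$-limit of such functions.

On the other hand, $\mathcal Du_i^*$ equals $v_i\prod_j\partial_{\alpha_j}\pi\neq0$ times the $(N-2)$-th derivative of the Dirac distribution composed with $\pi$. This distribution is nonzero on $\Omega'$. The infimum of the three-layer loss is therefore positive, and $L^*(\mu)=4$. ∎
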